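\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\gr}{gph}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\bO}{\mathbf{\Omega}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{About Necessary and Sufficient Dual Conditions for Uniform $[q]$-regularity of Collections of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish a dual criterion which is both necessary and sufficient for \emph{uniform $[q]$-regularity} (H\"older transversality) of arbitrary closed sets, for every $q\in(0,1]$.
It bounds the norm of a sum of Fr\'echet normals from below by $\alpha t^{1-q}$, where $t$ is the scale on which the normals support the sets.
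The criterion is valid in every superreflexive space and, when $q<1$, in no other Banach space.
Sharp necessary conditions and sharp sufficient conditions in terms of normals to the individual sets follow, as does a criterion of H\"older metric regularity of set-valued mappings.
\end{abstract}

\section{Introduction}

The way several sets meet near a common point governs the calculus of normals to their intersection and the behaviour of projection methods.
The best understood arrangement is \emph{uniform regularity}, or \emph{transversality}.
Closed subsets $\Omega_1,\ldots,\Omega_m$ of an Asplund space have this property at $\bar x$ exactly when, for some $\alpha,\delta>0$,
\begin{equation}\label{old}
\Big\|\sum_{i=1}^m x_i^*\Big\|>\alpha
\quad\text{whenever}\quad
\omega_i\in\Omega_i\cap B_\delta(\bar x),\ \ x_i^*\in N_{\Omega_i}(\omega_i),\ \ \sum_{i=1}^m\|x_i^*\|=1;
\end{equation}
see \cite{Kru09}.

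Kruger and Thao \cite{KT} introduced H\"older versions of this and related properties.
Part~(i) of their dual theorem \cite[Theorem~2]{KT} concerns $[q]$-subregularity.
Part~(ii), which is the subject of this paper, states that \eqref{old} implies \emph{uniform $[q]$-regularity} for every $q\in(0,1]$, and that the converse holds if $q=1$.
Since \eqref{old} does not involve $q$, it recognizes no collection that is regular only in the H\"older sense.

Later work produced dual conditions that depend on $q$.
For collections of sets, Cuong and Kruger obtained sufficient conditions \cite{CKs} and, for convex sets, necessary ones \cite{CKn}.
For mappings, the coderivative conditions of Ngai, Tron and Th\'era \cite{NTT} and of Cuong \cite[Theorem~3.2]{Cuo} are sufficient, and their necessity for $q<1$ again requires convexity.
The characterizations known to us without convexity are primal.
They use nonlocal slopes \cite{Iof,NTT} or high order variations \cite{Fra89,Fra90,FQ}.

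We obtain a dual characterization for all $q\in(0,1]$ with no assumption on the sets other than closedness.
Each tuple of Fr\'echet normals to be tested comes with a scale $t$, and the bound $\alpha$ in \eqref{old} is lowered to $\alpha t^{1-q}$.
Some such extra information is unavoidable: for $q<1$, no requirement on the tuples $(\omega_i,x_i^*)$ alone is necessary and sufficient, even in the plane.
We need the space to be superreflexive rather than Asplund, and we prove that this is unavoidable as well for criteria of this kind.

The closest earlier idea is due to Frankowska \cite{Fra89,Fra90}, who used uniform smoothness of the range space to convexify high order variations in open mapping theorems.
Uniform smoothness plays the same role below, in combination with the Borwein--Preiss principle \cite{BP} and a Lyusternik--Graves iteration.
Our proof that it cannot be dropped adapts the tree and martingale methods of James, Enflo and Pisier \cite{Jam,Enf,Pis}.
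A related link between superreflexivity and affine approximation on a uniform scale was found in \cite{BJLPS}.

Section~\ref{S2} introduces normals at a given scale and computes them in two examples.
In Section~\ref{S3}, we prove the criterion (Theorem~\ref{T1}) and deduce sharp conditions involving each set separately (Theorem~\ref{T2}).
We then identify the spaces in which the criterion is valid (Theorem~\ref{T3}).
Section~\ref{S4} deals with set-valued mappings.

All spaces are real Banach spaces.
We write $\B$ and $\B^*$ for the closed unit balls of a space and its dual, $B_\delta(x):=x+\delta\B$, and $d(x,\Omega)$ for the distance to a set.
Unless stated otherwise, products carry the maximum norm and their duals the sum norm.
The Fr\'echet normal cone $N_\Omega(\omega)$ consists of all $x^*$ such that $\langle x^*,u\rangle\le o(\|u\|)$ for $u\in\Omega-\omega$.
For a real function $f$, put
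$$
D^2f(z;u):=f(z+u)+f(z-u)-2f(z).
$$
If $f$ is convex and $a\in\partial f(z)$, then $f(z-u)\ge f(z)-\langle a,u\rangle$, and so
\begin{equation}\label{taylor}
f(z+u)\le f(z)+\langle a,u\rangle+D^2f(z;u).
\end{equation}

\section{Uniform $[q]$-regularity and normals at a given scale}\label{S2}

Throughout, $\bO=\{\Omega_1,\ldots,\Omega_m\}$ $(m\ge2)$ is a collection of closed subsets of $X$ with a common point $\bar x$, and $\widehat\Omega:=\Omega_1\times\ldots\times\Omega_m$.
We fix $q\in(0,1]$ and an auxiliary exponent $p\in(1,2]$.
In Hilbert and finite dimensional spaces one can take $p=2$.

\subsection{Definitions}

\begin{definition}\label{D1}
$\bO$ is \emph{uniformly $[q]$-regular} at $\bar x$ if there are $\gamma,\delta>0$ with the following property.
For all $\tau\in(0,\delta)$, $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $x_i\in\tau\B$, there is an $x\in X$ such that
$$
\gamma\|x\|\le\tau^q\quad\text{and}\quad\omega_i+x_i+x\in\Omega_i\quad(i=1,\ldots,m).
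$$
The supremum of such $\gamma$ (zero if there are none) is denoted by $\hat\theta^q[\bO](\bar x)$.
\end{definition}

This is \cite[Definition~1(iii)]{KT} with $\tau=(\gamma\rho)^{1/q}$.
For two sets, the choice $x_1=0$, $x_2=\omega_1-\omega_2$ shows that the property implies
\begin{equation}\label{two}
\gamma\,d(\omega_1,\Omega_1\cap\Omega_2)\le\|\omega_1-\omega_2\|^q
\quad\text{for all }\omega_i\in\Omega_i\text{ near }\bar x.
\end{equation}

Let $\Delta:=\{(x,\ldots,x)\mid x\in X\}$.
For $s>0$ and $\hat u\in X^m$, put
$$
\|\hat u\|_s:=\max\{d(\hat u,\Delta),\,s\|\hat u\|\}.
$$
This norm discounts common displacements of all $m$ points by the factor $s$.

\begin{definition}\label{D2}
Let $t,s>0$ and $\hat\omega=(\omega_1,\ldots,\omega_m)\in\widehat\Omega$.
The \emph{normals} to $\Omega_i$ and the \emph{joint normals} to $\bO$ \emph{at scale $t$} are the elements of the sets
\begin{align*}
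N_{\Omega_i}(\omega_i;t)&:=\{x^*\in X^*\mid\langle x^*,u\rangle\le t^{1-p}\|u\|^p,\ \forall u\in\Omega_i-\omega_i\},\\
N_{\bO}(\hat\omega;t,s)&:=\{\hat x^*\in(X^*)^m\mid\langle\hat x^*,\hat u\rangle\le t^{1-p}\|\hat u\|_s^p,\ \forall\hat u\in\widehat\Omega-\hat\omega\}.
\end{align*}
\end{definition}

Both sets are convex and contain $0$.
In a Hilbert space with $p=2$, a unit vector belongs to $N_{\Omega_i}(\omega_i;t)$ exactly when it is a proximal normal realized by a ball of diameter $t$.
Taking $\hat u$ with a single nonzero component, we get
\begin{equation}\label{incl}
N_{\bO}(\hat\omega;t,s)\subseteq\prod_{i=1}^mN_{\Omega_i}(\omega_i;t)\subseteq\prod_{i=1}^mN_{\Omega_i}(\omega_i)\qquad(s\le1).
\end{equation}
For convex sets, both inclusions are equalities.

\begin{definition}\label{D3}
\begin{enumerate}
\item
$\bO$ satisfies the \emph{joint condition} $(J_q)$ at $\bar x$ if there are $\alpha,\delta>0$ such that
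\begin{equation}\label{new}
\Big\|\sum_{i=1}^mx_i^*\Big\|>\alpha t^{1-q}
\end{equation}
for all $t\in(0,\delta)$, $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $(x_1^*,\ldots,x_m^*)\in N_{\bO}(\hat\omega;t,\alpha t^{1-q})$ with $\sum_{i}\|x_i^*\|=1$.
The supremum of such $\alpha$ (zero if there are none) is denoted by $\hat\eta^q[\bO](\bar x)$.
\item
$\bO$ satisfies the \emph{separate condition} $(S_q)$ at $\bar x$ if the same holds with the joint normals replaced by all tuples of $x_i^*\in N_{\Omega_i}(\omega_i;t)$.
\end{enumerate}
\end{definition}

Neither condition refers to the intersection of the sets or of their translates.
Both persist when $\alpha$ and $\delta$ are decreased, so \eqref{incl} yields
$$
\eqref{old}\ \Longrightarrow\ (S_q)\ \Longrightarrow\ (J_q).
$$

\subsection{Examples}

In both examples, $X$ is the Euclidean plane, $\bar x=0$ and $k>1$.
The sets are modelled on \cite[Examples~1 and~4]{KT}.

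\begin{example}\label{E1}
Let $n>k$, $\Omega_1:=\R\times\{0\}$ and
\begin{gather*}
\Omega_2:=\{(u,v)\mid u\le0\text{ or }|v|\ge u^k\},\\
\Omega_2':=\Omega_2\cup\{(u,v)\mid u\ge0,\ |v|\le u^k-u^n\}.
\end{gather*}
The pair $\{\Omega_1,\Omega_2\}$ satisfies $(S_{1/k})$ and is not uniformly $[q]$-regular for any $q>1/k$.
The pair $\{\Omega_1,\Omega_2'\}$ satisfies $(S_q)$ with $q=1-(k-1)/n$.
\end{example}

\begin{proof}
The points $(u,0)$ and $(u,u^k)$, $u\downarrow0$, violate \eqref{two} if $q>1/k$.

For either pair, take normals $x_1^*,x_2^*$ at scale $t$ at points $\omega_1,\omega_2$ near $0$, with $\|x_1^*\|+\|x_2^*\|=1$.
We may assume that $\|x_1^*+x_2^*\|<1/4$, so that $\|x_2^*\|>3/8$.
Both $\Omega_2$ and $\Omega_2'$ have trivial Fr\'echet normal cone at $0$.
Hence $\omega_2$ lies on one of the boundary curves, at an abscissa $u>0$, and $x_2^*$ is orthogonal to this curve and points into the complement.

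Below, $c$ denotes various positive constants.
The slope of the curve is $\pm ku^{k-1}(1+o(1))$ and $x_1^*$ is vertical, so $\|x_1^*+x_2^*\|\ge cu^{k-1}$.
The vertical chord of the complement issuing from $\omega_2$ has length $w=2u^k$ for $\Omega_2$ and $w=u^n$ for $\Omega_2'$.
Testing $x_2^*$ at its other end gives $cw\le t^{1-p}w^p$, that is, $w\ge ct$.
Thus $\|x_1^*+x_2^*\|$ is at least $ct^{(k-1)/k}$ for the first pair and $ct^{(k-1)/n}$ for the second.
\end{proof}

For $q>1/p$, put
$$
\beta(q):=\frac{(p-1)(1-q)}{pq-1}.
$$

\begin{example}\label{E2}
Let $q=1/k$, $\Omega_1:=\{(u,v)\mid v\ge0\}$ and $\Omega_2:=\{(u,v)\mid v\le|u|^k\}$.
This pair is uniformly $[q]$-regular.
As $t\downarrow0$, there are $\omega_i\to0$ and $x_i^*\in N_{\Omega_i}(\omega_i;t)$ with $\|x_1^*\|+\|x_2^*\|=1$ such that $x_1^*+x_2^*=0$ if $q\le1/p$, and $\|x_1^*+x_2^*\|=O(t^{\beta(q)})$ if $q>1/p$.
\end{example}

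\begin{proof}
In Definition~\ref{D1}, take $x=(\pm(\tau+(2\tau)^q),\tau)$ with the sign of the abscissa $a$ of $\omega_2$, and use $|a|^k+2\tau\le(|a|+(2\tau)^q)^k$.

The vector $(0,-1)$ is normal to $\Omega_1$ at $0$ at every scale.
If $k\ge p$, then $(0,1)\in N_{\Omega_2}(0;t)$ for $t\le1$.
If $k<p$, there is a $C$ such that $|1+h|^k-1-kh\le C|h|^p$ for all $h\in\R$.
By homogeneity, for $a>0$,
$$
(-ka^{k-1},1)\in N_{\Omega_2}((a,a^k);t),\quad\text{where }t^{1-p}=Ca^{k-p}.
$$
Here $a^{k-1}$ is a constant multiple of $t^{\beta(q)}$.
It remains to divide both normals by the sum of their norms.
\end{proof}

\section{Dual characterizations}\label{S3}

A space is called \emph{$p$-smoothable} if it has an equivalent norm $|\cdot|$ such that, for some $K$,
\begin{equation}\label{smooth}
|z+u|^p+|z-u|^p\le2|z|^p+K|u|^p\quad\text{for all }z,u.
\end{equation}
A norm satisfies \eqref{smooth} for some $K$ if and only if $|z+u|+|z-u|-2=O(|u|^p)$ as $u\to0$, uniformly in $|z|=1$; see \cite{BCL}.
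Hilbert and finite dimensional spaces are $2$-smoothable, and $L_r$ $(1<r<\infty)$ is $\min\{r,2\}$-smoothable.
The property passes to finite products.
By Pisier's theorem \cite{Pis}, a space is superreflexive if and only if it is $p$-smoothable for some $p\in(1,2]$.

We use the following form of the smooth variational principle \cite{BP}; see \cite[Theorem~2.5.3]{BZ}.

\begin{lemma}[Borwein--Preiss]\label{LBP}
Let $f$ be a lower semicontinuous function, bounded from below, from a Banach space $(E,|\cdot|)$ to $\R\cup\{+\infty\}$.
Let $\varepsilon,\lambda>0$ and $f(z)<\inf f+\varepsilon$.
Then there are a point $z'$, points $w_1=z,w_2,\ldots$ with $|w_n-z'|\le\lambda$, and numbers $\mu_n>0$ with $\sum_n\mu_n=1$, such that $z'$ minimizes $f+\varepsilon\lambda^{-p}\sum_n\mu_n|\cdot-w_n|^p$ on $E$.
\end{lemma}

\subsection{The criterion}

\begin{theorem}\label{T1}
Let $X$ be $p$-smoothable and $q\in(0,1]$.
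A collection $\bO$ of closed sets is uniformly $[q]$-regular at $\bar x$ if and only if it satisfies $(J_q)$ at $\bar x$.
Moreover, if $q<1$, then
$$
c\,\hat\eta^q[\bO](\bar x)\le\hat\theta^q[\bO](\bar x)\le c^{-1}\hat\eta^q[\bO](\bar x),
$$
where $c>0$ depends only on $X$, $m$, $p$ and $q$.
The necessity of $(J_q)$ holds in every Banach space.
\end{theorem}

We split the proof into three propositions.
With Section~\ref{S4} in mind, they are stated for a Banach space $E$, a closed subspace $L$, a closed set $M\subseteq E$ and a point $\bar z\in M$.
Put $\|u\|_s:=\max\{d(u,L),s\|u\|\}$ and
$$
N(z;t,s):=\{z^*\in E^*\mid\langle z^*,u\rangle\le t^{1-p}\|u\|_s^p,\ \forall u\in M-z\}.
$$
We compare the following two properties, each required to hold for some $\delta>0$.
\begin{itemize}
\item[$P(\gamma)$:]
For all $z\in M\cap B_\delta(\bar z)$, $\tau\in(0,\delta)$ and $h\in\tau\B$, there is an $l\in L$ with $\gamma\|l\|\le\tau^q$ and $z+h+l\in M$.
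\item[$P^*(\alpha)$:]
For all $z\in M\cap B_\delta(\bar z)$, $t\in(0,\delta)$ and $z^*\in N(z;t,\alpha t^{1-q})$ with $\|z^*\|=1$, one has $\|z^*|_L\|>\alpha t^{1-q}$.
\end{itemize}
When $q=1$, we consider only $\gamma,\alpha\le1$.
This is no restriction, since both numbers can be decreased.

\begin{proposition}\label{P1}
$P(\gamma)$ implies $P^*(\kappa\gamma/4)$, where $\kappa:=2^{-1/(p-1)}$.
\end{proposition}

\begin{proof}
Decrease $\delta$ so that $\gamma\delta^{1-q}\le1$.
Let $z\in M\cap B_\delta(\bar z)$, $\|z^*\|=1$, and suppose that $\langle z^*,u\rangle\le A\|u\|_s^p$ on $M-z$ for some $A,s>0$.
Given $\tau\in(0,\delta)$ and $h\in\tau\B$, take $l$ from $P(\gamma)$ and put $u:=h+l$.
Then $d(u,L)\le\tau$ and $\|u\|\le\tau+\tau^q/\gamma\le2\tau^q/\gamma$.
Taking the supremum of $\langle z^*,h\rangle=\langle z^*,u\rangle-\langle z^*,l\rangle$ over $h$, we obtain
\begin{equation}\label{basic}
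\tau\le\|z^*|_L\|\,\tau^q/\gamma+A\max\{\tau,\,2s\tau^q/\gamma\}^p.
\end{equation}
Now let $t\in(0,\delta)$, $A=t^{1-p}$, $s=\kappa\gamma t^{1-q}/4$ and $\tau=\kappa t$.
Then $2s\tau^q/\gamma\le\tau$, so the last term in \eqref{basic} equals $\tau/2$.
Hence $\|z^*|_L\|\ge\gamma\tau^{1-q}/2>s$.
\end{proof}

The converse rests on an alternative: either the distance to a given translate of $L$ can be halved, or there is a normal, at a scale comparable with that distance, which almost annihilates $L$.

\begin{proposition}\label{P2}
Let $E$ be $p$-smoothable.
There is a $C\ge1$, depending only on $E$ and $p$, with the following property.
If $z\in M$, $y\in E$, $\tau>0$, $d(z-y,L)\le\tau$ and $s\in(0,1]$, then there is a $z'\in M$ with $\|z'-z\|\le C\tau/s$ such that
\begin{itemize}
\item[\rm(a)] either $d(z'-y,L)\le\tau/2$,
\item[\rm(b)] or some $z^*\in N(z';\tau/C,s)$ satisfies $\|z^*\|=1$ and $\|z^*|_L\|\le s$.
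\end{itemize}
\end{proposition}

\begin{proof}
Rescale the norm in \eqref{smooth} and enlarge $K\ge1$ so that also $|u|^p\le\|u\|^p\le K|u|^p$.
Put $C:=(32K^2)^{1/(p-1)}$ and
$$
g(w):=\inf_{l\in L}|w-y-l|^p.
$$
This function is convex and continuous, and $0\le g(z)\le\tau^p$.
Applying \eqref{smooth} to $w-y-l$ and $u-l'$ and taking the infimum over $l,l'\in L$, we get
\begin{equation}\label{g2}
D^2g(w;u)\le K\,d(u,L)^p.
\end{equation}

Apply Lemma~\ref{LBP} to the function equal to $g$ on $M$ and to $+\infty$ elsewhere, with $\varepsilon:=2\tau^p$ and $\lambda:=32K\tau/s$.
We obtain a point $z'$ minimizing $g+\psi$ over $M$, where
$$
\psi:=2(\tau/\lambda)^p\sum_n\mu_n|\cdot-w_n|^p,\qquad|w_n-z'|\le\lambda,\qquad w_1=z.
$$
In particular, $\|z'-z\|\le K\lambda\le C\tau/s$.
The function $\psi$ is convex and continuous, and
\begin{equation}\label{psi2}
D^2\psi(z';u)\le2K(\tau/\lambda)^p\|u\|^p\le Ks^p\|u\|^p.
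\end{equation}

Suppose that $r:=d(z'-y,L)>\tau/2$.
Choose $a\in\partial g(z')$ and $b\in\partial\psi(z')$.
Since $g$ is constant along $L$, we have $a|_L=0$.
Therefore
$$
\|a\|\,r\ge\langle a,z'-y\rangle\ge g(z')-g(y)\ge r^p/K,
$$
and so $\|a\|\ge\tau^{p-1}/(2K)$.
On $B_\lambda(z')$ we have $0\le\psi\le2^{p+1}\tau^p\le8\tau^p$.
Hence $\|b\|\le8\tau^p/\lambda=s\tau^{p-1}/(4K)$.
It follows that $\|a+b\|\ge\tau^{p-1}/(4K)$, and the unit functional $z^*:=-(a+b)/\|a+b\|$ satisfies $\|z^*|_L\|\le s$.

Finally, let $u\in M-z'$.
By minimality, \eqref{taylor}, \eqref{g2} and \eqref{psi2},
$$
0\le(g+\psi)(z'+u)-(g+\psi)(z')\le\langle a+b,u\rangle+2K\|u\|_s^p.
$$
Thus $\langle z^*,u\rangle\le8K^2\tau^{1-p}\|u\|_s^p\le(\tau/C)^{1-p}\|u\|_s^p$, which gives (b).
\end{proof}

\begin{proposition}\label{P3}
Let $E$ be $p$-smoothable.
Then $P^*(\alpha)$ implies $P(\gamma)$ with $\gamma:=(1-2^{-q})\alpha/(2C^2)$.
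\end{proposition}

\begin{proof}
Let $P^*(\alpha)$ hold with $\delta$.
Choose $\delta'\in(0,\delta/2)$ such that $\alpha(\delta')^{1-q}\le1$ and $(\delta')^q\le\gamma\delta$.
Take $z_0\in M\cap B_{\delta'}(\bar z)$, $\tau\in(0,\delta')$ and $h\in\tau\B$.
Put
$$
y:=z_0+h,\qquad\tau_k:=2^{-k}\tau,\qquad s_k:=\alpha(\tau_k/C)^{1-q}\le1.
$$
Then
\begin{equation}\label{sum}
\tau\le\sum_{k=0}^\infty\frac{C\tau_k}{s_k}\le\frac{C^2}{\alpha}\sum_{k=0}^\infty\tau_k^q=\frac{\tau^q}{2\gamma}\le\frac\delta2.
\end{equation}
We construct $z_k\in M$ with $d(z_k-y,L)\le\tau_k$ and $\|z_{k+1}-z_k\|\le C\tau_k/s_k$.
Given $z_0,\ldots,z_k$, let $z_{k+1}$ be the point provided by Proposition~\ref{P2} for $z_k$, $y$, $\tau_k$ and $s_k$.
By \eqref{sum}, $z_{k+1}\in B_\delta(\bar z)$.
Hence $P^*(\alpha)$ with $t=\tau_k/C$ excludes (b), and $d(z_{k+1}-y,L)\le\tau_{k+1}$.

By \eqref{sum}, the sequence converges to some $z\in M$.
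Then $l:=z-y$ belongs to $L$, $z_0+h+l=z$, and $\|l\|\le\|z-z_0\|+\tau\le\tau^q/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take $E=X^m$, $L=\Delta$, $M=\widehat\Omega$ and $\bar z=(\bar x,\ldots,\bar x)$.
Then $\|\hat x^*\|=\sum_i\|x_i^*\|$ and $\|\hat x^*|_\Delta\|=\|\sum_ix_i^*\|$.
So $P(\gamma)$ is the property in Definition~\ref{D1}, and $P^*(\alpha)$ is $(J_q)$.
Propositions~\ref{P1} and~\ref{P3} give all the assertions.
\end{proof}

The next theorem shows how much can be learned from the normals to each set taken separately.

\begin{theorem}\label{T2}
Let $X$ be $p$-smoothable.
\begin{enumerate}
\item
If $\bO$ satisfies $(S_q)$ at $\bar x$, then it is uniformly $[q]$-regular at $\bar x$.
\item
If $\bO$ is uniformly $[q]$-regular at $\bar x$ and $q>1/p$, then there are $\alpha,\delta>0$ such that
$$
\Big\|\sum_{i=1}^mx_i^*\Big\|>\alpha t^{\beta(q)}
$$
for all $t\in(0,\delta)$, $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $x_i^*\in N_{\Omega_i}(\omega_i;t)$ with $\sum_i\|x_i^*\|=1$.
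\item
$\bO$ is uniformly $[q]$-regular at $\bar x$ for all $q<1$ if and only if it satisfies $(S_q)$ at $\bar x$ for all $q<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) follows from Theorem~\ref{T1}, since $(S_q)$ implies $(J_q)$.

(ii) We have $\langle\hat x^*,\hat u\rangle\le mt^{1-p}\|\hat u\|^p$ on $\widehat\Omega-\hat\omega$.
Inequality \eqref{basic} with $s=1$ gives, for all small $\tau$,
$$
\tau\le\Big\|\sum_{i=1}^mx_i^*\Big\|\,\tau^q/\gamma+mt^{1-p}(2/\gamma)^p\tau^{pq}.
$$
Choose $\tau$ so that the last term equals $\tau/2$.
It is a constant multiple of $t^{(p-1)/(pq-1)}$, and hence is admissible for small $t$.
We get $\|\sum_ix_i^*\|\ge\gamma\tau^{1-q}/2$, as required.

(iii) follows from (i) and (ii), because $\beta(q)\to0$ as $q\uparrow1$.
\end{proof}

\begin{remark}
Theorem~\ref{T2} is sharp already in the plane.
By Example~\ref{E1}, the exponent $1-q$ in (i) cannot be increased.
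By Example~\ref{E2}, the exponent $\beta(q)$ in (ii) cannot be decreased, and no positive lower bound exists when $q\le1/p$.
Since $\beta(q)>1-q$ for $1/p<q<1$, condition $(S_q)$ is not necessary for any $q<1$.
This is why Theorem~\ref{T1} uses joint normals.
\end{remark}

\begin{remark}
The scale cannot be dispensed with.
Given $q<1$, take $k>1/q$ and a large $n$ in Example~\ref{E1}.
Then $\{\Omega_1,\Omega_2'\}$ is uniformly $[q]$-regular by Theorem~\ref{T2}~(i), while $\{\Omega_1,\Omega_2\}$ is not.
The sets $\Omega_2$ and $\Omega_2'$ coincide near each point of $\Omega_2\setminus\{0\}$, and both have trivial normal cone at $0$.
So every tuple $(\omega_1,\omega_2,x_1^*,x_2^*)$ of points and Fr\'echet normals for the irregular pair is also such a tuple for the regular one.
Consequently, no condition imposed on all these tuples and involving only them and $\bar x$, as \eqref{old} does, can characterize uniform $[q]$-regularity.
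\end{remark}

\subsection{The class of spaces}

We now show that the assumption on $X$ in Theorem~\ref{T1} is exact, and that changing the power function in Definition~\ref{D2} would not reach beyond superreflexive spaces.
Call a nondecreasing function $\rho:[0,\infty)\to[0,\infty]$ a \emph{remainder} if $\rho(r)/r\to0$ as $r\downarrow0$.
Let $(S_q^\rho)$ denote condition $(S_q)$ with normals at scale $t$ defined by
$$
\langle x^*,u\rangle\le t\rho(\|u\|/t),\quad\forall u\in\Omega_i-\omega_i.
$$
These are still Fr\'echet normals, and $(S_q)$ corresponds to $\rho(r)=r^p$.
As before, $(S_q^\rho)$ implies its joint counterpart.

\begin{theorem}\label{T3}
Suppose that either
\begin{itemize}
\item[\rm(a)] $X$ is not $p$-smoothable and $\rho(r)=cr^p$ with $c>0$, or
\item[\rm(b)] $X$ is not superreflexive and $\rho$ is any remainder.
\end{itemize}
Then $X$ contains two closed sets which satisfy $(S_q^\rho)$ at $0$ for every $q\in(0,1)$, but are not uniformly $[q]$-regular at $0$ for any $q\in(0,1]$.

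In particular, for each fixed $q\in(0,1)$, condition $(J_q)$ characterizes uniform $[q]$-regularity of closed sets in $X$ if and only if $X$ is $p$-smoothable.
\end{theorem}

The sets are built from functions which are rough at every point of the unit ball, on all scales above a prescribed one.

\begin{proposition}\label{P4}
Let {\rm(a)} or {\rm(b)} hold for a space $Z$ in place of $X$, and let $\eta>0$.
There is a $3$-Lipschitz function $f:Z\to\R$ with $f(0)=0$ and $f\ge\|\cdot\|$ such that, for all $z\in\B$ and $t\ge\eta$, some $h\in Z$ satisfies
\begin{equation}\label{rough}
D^2f(z;h)>16\,t\rho(4\|h\|/t).
\end{equation}
\end{proposition}

\begin{proof}
Put $p':=p/(p-1)$.
Define finite trees in $\B^*$ and their weights recursively.
A single point $a\in\B^*$ is a tree with root $a$ and weight $0$.
Two trees with roots $a+d$ and $a-d$ $(d\ne0)$ and weights $W_+$ and $W_-$, joined at the new root $a$, form a tree of weight $\|d\|^{p'}+(W_++W_-)/2$.

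\emph{Step 1. There are trees of arbitrarily large weight.}
In case (b), we use James' theorem \cite{Jam}: the dual of a non-superreflexive space has the finite tree property.
That is, for some $\theta>0$, the ball $\B^*$ contains complete dyadic trees of every height $n$ with $\|d\|\ge\theta$ at all inner nodes.
Their weights are at least $n\theta^{p'}$, and in case (b) we use only these trees.

In case (a), suppose that all weights are at most $W_0$.
Let $V(a)$ be the supremum of the weights of trees with root $a$, and put
$$
G(z):=\sup_{a\in\B^*}\big(\langle a,z\rangle+V(a)\big).
$$
Then $G$ is convex, even and $1$-Lipschitz, and $\|z\|\le G(z)\le\|z\|+W_0$.
Any two points of $\B^*$ can be written as $a\pm d$, and
$$
V(a+d)+V(a-d)\le2V(a)-2\|d\|^{p'},\qquad\langle d,h\rangle\le\|d\|^{p'}+\|h\|^p.
$$
Hence $D^2G(z;h)\le2\|h\|^p$ for all $z$ and $h$.

The set $\{G\le W_0+1\}$ is the unit ball of an equivalent norm $|\cdot|$.
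By convexity and $G(0)\le W_0$, we have $|w|\le G(w)-W_0$ whenever $|w|\ge1$.
Let $|z|=1$ and $a\in\partial G(z)$.
Then $\|a\|\le1$ and $\langle a,z\rangle\ge G(z)-G(0)\ge1$.
By \eqref{taylor}, $|z+w|\le1+2\|w\|^p$ for all $w\in\ker a$.
Any $h$ can be written as $\xi z+w$ with $w\in\ker a$ and $|\xi|+\|w\|=O(\|h\|)$, uniformly in $z$.
For small $h$, this gives
$$
|z\pm h|=(1\pm\xi)\Big|z\pm\frac{w}{1\pm\xi}\Big|\le1\pm\xi+O(\|h\|^p).
$$
Adding the two estimates shows that $Z$ is $p$-smoothable, a contradiction.

\emph{Step 2. Construction of $f$.}
Given $\lambda>0$, take a tree of weight greater than $2/\lambda$.
For each node $j$, let $a_j\in\B^*$ be its point and $W_j$ the weight of the subtree rooted there.
Put
$$
g(z):=\max_j\big(\langle a_j,z\rangle+\lambda W_j\big),\qquad f:=g-g(0)+2\|\cdot\|.
$$
As $g$ is $1$-Lipschitz, $f$ is $3$-Lipschitz and $f\ge\|\cdot\|$.

Let $z\in\B$.
The root contributes more than $1$ to the maximum and each leaf at most $1$.
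So the maximum is attained at an inner node $j$, with successors $a_j\pm d$.
Estimating $g(z\pm h)$ from below by the terms of these successors, we get
\begin{equation}\label{tree}
D^2f(z;h)\ge D^2g(z;h)\ge2\langle d,h\rangle-2\lambda\|d\|^{p'}\quad\text{for all }h\in Z.
\end{equation}

In case (a), choose $h$ with $\|h\|=4\lambda\|d\|^{p'-1}$ and $\langle d,h\rangle\ge\|d\|\|h\|/2$.
Then
$$
D^2f(z;h)\ge2\lambda\|d\|^{p'}\ge\lambda^{1-p}\|h\|^p/8.
$$
The right-hand side of \eqref{rough} is at most $256c\eta^{1-p}\|h\|^p$.
So it suffices to take $\lambda^{1-p}>2048c\eta^{1-p}$.

In case (b), fix $r_0>0$ with $\rho(r_0)<\theta r_0/64$, and take $\lambda:=\theta r_0\eta/16$.
Choose $h$ with $\|h\|=r_0t/4$ and $\langle d,h\rangle\ge3\theta\|h\|/4$.
Since $\|d\|\le1$ and $t\ge\eta$, \eqref{tree} gives $D^2f(z;h)\ge\theta\|h\|>16t\rho(r_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
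Passing to an equivalent norm only multiplies $\alpha$, $\delta$, $\rho$ and the argument of $\rho$ by constants.
So we may assume that $X=Z\times\R\times\R$ with the sum norm, where $Z$ also satisfies (a) or (b).

For $k\ge1$, put $\ell_k:=4^{-k}$ and $\sigma_k:=4^{-k^2}$.
Let $f_k$ be given by Proposition~\ref{P4} with $\eta=\sigma_k^k$.
Define
\begin{gather*}
H_k:=\{(z,\zeta,r)\mid f_k(z)+|\zeta|<\sigma_k(\ell_k-|r-3\ell_k|)\},\\
\Omega_1:=\{0\}\times\{0\}\times\R,\qquad\Omega_2:=X\setminus\bigcup_{k\ge1}H_k.
\end{gather*}
The sets $H_k$ are open, shrink to $0$, and lie over the disjoint intervals $2\ell_k\le r\le4\ell_k$.
Thus $\Omega_2$ is closed and contains $0$.

The point $(0,0,3\ell_k)\in\Omega_1$ is at distance $\sigma_k\ell_k$ from $(0,\sigma_k\ell_k,3\ell_k)\in\Omega_2$ and at distance $\ell_k$ from $\Omega_1\cap\Omega_2$.
Hence \eqref{two} fails for every $q>0$.

Now fix $q<1$.
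We check $(S_q^\rho)$ with $\alpha=1/8$.
Let $x_1^*$ and $x_2^*=(z^*,\zeta^*,r^*)$ be normals at scale $t<1$ at points $\omega_1$ and $\omega_2=(z,\zeta,r)$, with $\|x_1^*\|+\|x_2^*\|=1$.
We may assume that $\|x_1^*+x_2^*\|<1/4$, so that $\|x_2^*\|>3/8$.
The last component of $x_1^*$ vanishes, and therefore
\begin{equation}\label{big}
|r^*|\le\|x_1^*+x_2^*\|<1/4,\qquad\max\{\|z^*\|,|\zeta^*|\}>3/8.
\end{equation}
In particular, $\omega_2$ is a boundary point of $\Omega_2$.
It is not $0$, because $Z\times\R\times\{0\}\subseteq\Omega_2$.
Thus, for some $k$,
$$
f_k(z)+|\zeta|=\sigma_k(\ell_k-|r-3\ell_k|),
$$
and $z\in\B$.
If $\omega_2$ is close enough to $0$, then $k(1-q)\ge1$.
By symmetry, we may assume that $\zeta\ge0$.

The following vectors belong to $\Omega_2-\omega_2$ for all $h\in Z$ and all small $\xi>0$:
$$
(0,\xi,0),\qquad u_h:=(h,\,f_k(z)-f_k(z+h),\,0),\qquad(0,-\sigma_k\xi,\pm\xi).
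$$
In the last one, the sign is chosen so that $|r\pm\xi-3\ell_k|=|r-3\ell_k|+\xi$.
Note that $\|u_h\|\le4\|h\|$.
Put $\nu:=-\zeta^*$.
Since $x_2^*$ is a Fr\'echet normal, the three families give, respectively,
$$
\nu\ge0,\qquad\|z^*\|\le3\nu,\qquad|r^*|\ge\nu\sigma_k.
$$
By \eqref{big}, $\nu>1/8$ and $\|x_1^*+x_2^*\|>\sigma_k/8$.

Finally, as $x_2^*$ is a normal at scale $t$,
$$
\nu D^2f_k(z;h)=\langle x_2^*,u_h\rangle+\langle x_2^*,u_{-h}\rangle\le2t\rho(4\|h\|/t)\quad\text{for all }h\in Z.
$$
So no $h$ satisfies \eqref{rough}, which forces $t<\sigma_k^k$.
Hence $t^{1-q}<\sigma_k$ and $\|x_1^*+x_2^*\|>t^{1-q}/8$.

The last assertion of the theorem follows from case (a) and Theorem~\ref{T1}.
\end{proof}

\section{$[q]$-regularity of set-valued mappings}\label{S4}

Let $F:X\rightrightarrows Y$ have closed graph and $(\bar x,\bar y)\in\gr F$.
The mapping is \emph{metrically $[q]$-regular} at $(\bar x,\bar y)$ if, for some $\gamma>0$,
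$$
\gamma\,d(x,F^{-1}(y))\le d(y,F(x))^q\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).
$$
This is equivalent to openness of order $1/q$ \cite{BorZhu88,Iof}: for some $c>0$, one has $B_\tau(y)\subseteq F(B_{c\tau^q}(x))$ for all $(x,y)\in\gr F$ near $(\bar x,\bar y)$ and all small $\tau>0$.

\begin{proposition}\label{P5}
Let $X$ and $Y$ be $p$-smoothable.
Then $F$ is metrically $[q]$-regular at $(\bar x,\bar y)$ if and only if there are $\alpha,\delta\in(0,1]$ such that $\|x^*\|>\alpha t^{1-q}$ whenever $t\in(0,\delta)$, $(x,y)\in\gr F\cap B_\delta(\bar x,\bar y)$, $\|x^*\|+\|y^*\|=1$ and
\begin{equation}\label{cod}
\langle x^*,u\rangle-\langle y^*,v\rangle\le t^{1-p}\max\{\|v\|,\alpha t^{1-q}\|u\|\}^p,\quad\forall(u,v)\in\gr F-(x,y).
\end{equation}
\end{proposition}

\begin{proof}
Take $E=X\times Y$, $L=X\times\{0\}$ and $M=\gr F$.
Since $\tau\le\tau^q$ for $\tau\le1$, openness of order $1/q$ is equivalent to $P(\gamma)$ for some $\gamma$.
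For $s\le1$ we have $\|(u,v)\|_s=\max\{\|v\|,s\|u\|\}$, so the stated condition is $P^*(\alpha)$.
Apply Propositions~\ref{P1} and~\ref{P3}.
\end{proof}

Inequality \eqref{cod} implies that $x^*$ belongs to the Fr\'echet coderivative $D^*F(x,y)(y^*)$.
Unlike that inclusion, it retains higher order information.
To illustrate this, we derive a pointwise condition for constraint systems with an arbitrary closed set $Q$.
Index conditions of this type are known for equations \cite[Chapter~20]{AS} and for conic constraints \cite{Aru}.

\begin{corollary}
Let $X$ be a Hilbert space, $g:X\to\R^n$ be of class $C^2$, $Q\subseteq\R^n$ be closed, $g(\bar x)\in Q$ and $A:=g'(\bar x)$.
Consider the unit vectors $y^*$ with $A^*y^*=0$ which are limits of Fr\'echet normals to $Q$ at points tending to $g(\bar x)$.
Suppose that, for each of them, the form $u\mapsto\langle y^*,g''(\bar x)(u,u)\rangle$ is negative definite on a subspace $W\subseteq\ker A$ of dimension $n-\operatorname{rank}A$.
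Then $F:=g(\cdot)-Q$ is metrically $[\frac12]$-regular at $(\bar x,0)$.
\end{corollary}

\begin{proof}
Suppose not.
Apply Proposition~\ref{P5} with the Euclidean norm on $\R^n$, $p=2$ and $\alpha=\delta=1/k$.
We obtain $t_k$, $(x_k,y_k)\to(\bar x,0)$ and $(x_k^*,y_k^*)$ satisfying \eqref{cod}, with $\|x_k^*\|\le s_k:=\sqrt{t_k}/k\to0$ and $\|y_k^*\|\to1$.

Taking $u=0$ in \eqref{cod} shows that $y_k^*\in N_Q(g(x_k)-y_k)$.
Next, insert $(ru,\,g(x_k+ru)-g(x_k))$ in \eqref{cod} and let $r\to0$.
The first and second order terms give $x_k^*=g'(x_k)^*y_k^*$ and
\begin{equation}\label{second}
-\tfrac12\langle y_k^*,g''(x_k)(u,u)\rangle\le t_k^{-1}\max\{\|g'(x_k)u\|,s_k\|u\|\}^2\quad\text{for all }u\in X.
\end{equation}
Passing to a subsequence, $y_k^*\to y^*$, where $y^*$ is as in the statement.

With the corresponding $W$, the space $U:=W\oplus(\ker A)^\perp$ has dimension $n$.
So it contains a unit vector $u_k$ such that $g'(x_k)u_k$ is a multiple of $y_k^*$.
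For large $k$,
$$
\|g'(x_k)u_k\|=|\langle x_k^*,u_k\rangle|/\|y_k^*\|\le2s_k,
$$
and \eqref{second} yields $\langle y_k^*,g''(x_k)(u_k,u_k)\rangle\ge-8/k^2$.
A cluster point $u$ of $(u_k)$ is then a unit vector in $U\cap\ker A=W$ with $\langle y^*,g''(\bar x)(u,u)\rangle\ge0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
A.~A. Agrachev, Yu.~L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, Berlin, 2004.

\bibitem{Aru}
A.~V. Arutyunov, Covering of nonlinear maps on a cone in neighborhoods of irregular points, Math. Notes 77 (2005) 447--460.

\bibitem{BCL}
K. Ball, E.~A. Carlen, E.~H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463--482.

\bibitem{BJLPS}
S. Bates, W.~B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, Geom. Funct. Anal. 9 (1999) 1092--1127.

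\bibitem{BP}
J.~M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987) 517--527.

\bibitem{BZ}
J.~M. Borwein, Q.~J. Zhu, Techniques of Variational Analysis, Springer, New York, 2005.

\bibitem{BorZhu88}
J.~M. Borwein, D.~M. Zhuang, Verifiable necessary and sufficient conditions for openness and regularity of set-valued and single-valued maps, J. Math. Anal. Appl. 134 (1988) 441--459.

\bibitem{Cuo}
N.~D. Cuong, Lyusternik--Graves theorem for H\"older metric regularity, arXiv:2311.16731.

\bibitem{CKs}
N.~D. Cuong, A.~Y. Kruger, Dual sufficient characterizations of transversality properties, Positivity 24 (2020) 1313--1359.

\bibitem{CKn}
N.~D. Cuong, A.~Y. Kruger, Nonlinear transversality of collections of sets: dual space necessary characterizations, J. Convex Anal. 27 (2020).

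\bibitem{Enf}
P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, Israel J. Math. 13 (1972) 281--288.

\bibitem{Fra89}
H. Frankowska, High order inverse function theorems, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 6, suppl. (1989) 283--303.

\bibitem{Fra90}
H. Frankowska, Some inverse mapping theorems, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 7 (1990) 183--234.

\bibitem{FQ}
H. Frankowska, M. Quincampoix, H\"older metric regularity of set-valued maps, Math. Program. 132 (2012) 333--354.

\bibitem{Iof}
A.~D. Ioffe, Nonlinear regularity models, Math. Program. 139 (2013) 223--242.

\bibitem{Jam}
R.~C. James, Some self-dual properties of normed linear spaces, Ann. of Math. Studies 69, Princeton Univ. Press, 1972, 159--175.

\bibitem{Kru09}
A.~Y. Kruger, About stationarity and regularity in variational analysis, Taiwanese J. Math. 13 (2009) 1737--1785.

\bibitem{KT}
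A.~Y. Kruger, N.~H. Thao, About $[q]$-regularity properties of collections of sets, J. Math. Anal. Appl. 416 (2014) 471--496; arXiv:1310.5763.

\bibitem{NTT}
H.~V. Ngai, N.~H. Tron, M. Th\'era, Directional H\"older metric regularity, J. Optim. Theory Appl. 171 (2016) 785--819; arXiv:1508.01930.

\bibitem{Pis}
G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326--350.

\end{thebibliography}
\end{document}
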